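# Sample-Optimal Planning When the Linear Features Are Hidden

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that the transition model of a discounted Markov decision process (MDP) is linear in $K$ state-action features, but the agent is given neither the features nor a class that contains them. It has a generative model and must act $\epsilon$-optimally. Let $A$ be the number of actions and $H=1/(1-\gamma)$. We give a planner that builds its own features from reward lookaheads and uses $\widetilde O((AH^2)^K/\epsilon^2)$ samples per decision, for any number of states. For $A$ above a constant depending on $K$, we prove the lower bound $\Omega(A^KH^{K+1}\min\{A,H^{K-1}\}/\epsilon^2)$, which holds even when anchor state-actions exist and are revealed. The bounds agree up to logarithms once $A\ge H^{K-1}$. In that regime each hidden feature multiplies the sample complexity by $AH^2$.

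## 1 Introduction

Yang and Wang (2019) study MDPs whose transition probabilities are linear in $K$ features. Given a generative model and anchor state-action pairs, they find an $\epsilon$-optimal policy from $\widetilde O(KH^3/\epsilon^2)$ samples. This result uses two things: the features exist, and the agent can evaluate them. Their lower bound is stated for the class $\mathcal M^{trans}_K$ of all MDPs that have *some* $K$-dimensional representation, a class defined by existence alone. Their algorithms evaluate the features at every sampled state, and again at every decision.

We ask how much the ability to evaluate the features is worth. Without it, an agent cannot write down a good policy for states it has never queried, so we count samples per decision, as Kearns, Mansour and Ng (2002) do.

**Q1:** If the agent knows only that $M\in\mathcal M_K^{trans}$, which powers of $A$, $H$ and $1/\epsilon$ must it pay?

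**Q2:** Can one planner attain all three powers at once?

For **Q1**, Theorem 1 gives a lower bound of order $A^KH^{K+1}\min\{A,H^{K-1}\}/\epsilon^2$. A chain of rare transitions costs the agent one factor of $H$ per feature. We obtain a second factor by making a rare transition expensive to recognize after it has occurred.

For **Q2**, Theorem 3 gives a planner for all feature maps, with no anchor, regularity or reachability assumption. For fixed $K$ and many actions, the two theorems show that the sample complexity is
$$
\widetilde\Theta\bigg(\Big(\frac{A}{(1-\gamma)^2}\Big)^{K}\cdot\frac1{\epsilon^2}\bigg).
$$
We know of no earlier result that identifies these exponents. When $A<H^{K-1}$, our bounds differ by a factor $H^{K-1}/A$, which we do not remove. Section 6 discusses earlier work, and the appendix contains the proofs.

## 2 Markov Decision Process, Hidden Features, Lookaheads

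### 2.1 Preliminaries

Let $M=(\mathcal S,\mathcal A,P,r,\gamma)$ be a finite MDP with $r\in[0,1]$ and $\gamma\ge1/2$. Assume $A,K\ge2$, and write $x=(s,a)$. The class $\mathcal M_K^{trans}$ consists of the MDPs with
$$P(s'|x)=\sum_{k=1}^K\phi_k(x)\psi_k(s')$$
for some real functions $\phi_k,\psi_k$. Equivalently, the space $W=\{Pv:v\in\mathbb R^{\mathcal S}\}$ has dimension at most $K$. This space contains the constants. For a function $w$ on state-action pairs, put
$$V_w(s)=\max_a\,[r(s,a)+\gamma w(s,a)],\qquad Tw=PV_w\in W.$$
The map $T$ is a $\gamma$-contraction in $\|\cdot\|_\infty$. Its fixed point $w^*$ satisfies $Q^*=r+\gamma w^*$.

We write $C$ for absolute constants and $C_K$ for constants depending on $K$. For fixed $K$, the notation $\widetilde O$ hides powers of $\log(AH^2/\epsilon)$.

### 2.2 Planning with Hidden Features

A *query* at any pair $x$ returns $r(x)$ and an independent sample from $P(\cdot|x)$.

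**Definition 1 (Planner).** A planner with budget $N$ controls a trajectory. At time $t$ it sees $s_t$, makes at most $N$ queries, and chooses $a_t$. It may randomize and may remember everything. It is *$\epsilon$-optimal* if
$$\mathbb E\sum_{t\ge0}\gamma^tr(s_t,a_t)\ge v^*(s_0)-\epsilon$$
for every $M\in\mathcal M_K^{trans}$ and every $s_0$. Let $N^*(K,A,\gamma,\epsilon)$ be the least budget with which such a planner exists on every finite state space.

Any preprocessing is charged to the first decision.

### 2.3 Features Built from Rewards

**Definition 2 (Lookahead Features).** Let $z_0=r$. Given $z_0,\dots,z_{k-1}$, define
$$F_k(x,b)=\mathbb E_{s'\sim P(\cdot|x)}\max_a\sum_{i<k}b_iz_i(s',a),\qquad \|b\|_1\le1 .$$
The next feature is $z_k=F_k(\cdot,b^{(k)})$ for a chosen vector $b^{(k)}$.

All features are bounded by $1$, and $z_k\in W$ for $k\ge1$. Padding $b^{(i)}$ with zeros shows that $F_k(x,\cdot)$ determines $z_1(x),\dots,z_k(x)$.

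Let $U_k$ be the space of combinations $w=c_0+\sum_{i=1}^{k-1}c_iz_i$, stored by their coefficients. The *weight* of $w$ is $[w]=\sum_{i\ge1}|c_i|$. For $w\in U_k$,
$$
Tw=\gamma c_0+(1+[w])\,F_k(\cdot,b(w)),\qquad b(w)=\frac{(1,\gamma c_1,\dots,\gamma c_{k-1})}{1+[w]}. \tag{1}
$$

**Proposition 1.** *Every $M\in\mathcal M_K^{trans}$ has lookahead features with $w^*\in U_k$ for some $k\le K$.*

Thus $Q^*$ is exactly a combination of lookaheads of depth at most $K-1$, whatever the discount factor.

## 3 Information-Theoretic Lower Bound

**Theorem 1 (Cost of Hidden Features).** *For every $K\ge2$ there are $c_K>0$ and $A_K$ such that, whenever $A\ge A_K$, $\gamma\ge1/2$ and $0<\epsilon\le c_KH$,*
$$N^*\ \ge\ c_K\,\frac{A^KH^{K+1}\min\{A,H^{K-1}\}}{\epsilon^2}.$$
*The bound holds even if every feature vector is a convex combination of those of $K$ anchor pairs, and the planner is told these pairs.*

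The hard instance has $K$ hidden types of states. Type $k+1$ is better than type $k$ because one hidden action lowers the probability of a drop in type by order $1/H$. Locating that action costs a factor $A$.

There are two ways to measure such a change. Averaging a noisy test costs a factor $H^2$. Counting the drops takes only about $H$ sampled states, but each must be classified reliably. We disguise a constant fraction of the good states, so that only one action in $m$ reveals their type. Counting then costs a factor $Hm$. The disguises must be nested, so $m$ can be as large as $A^{1/(K-1)}$.

## 4 A Basic Method for Measuring Lookahead Features

### 4.1 Algorithm

Plain nested sampling would multiply the cost by an inverse squared accuracy at every depth. Multilevel sampling pays this factor only once.

> **Algorithm 1: $\mathrm{Probe}_k(x,\eta)$**
>
> For $\sigma<1$, let $\hat z^\sigma(x')$ estimate $(z_0,\dots,z_{k-1})(x')$ from one reward query and, if $k\ge2$, a fresh call of $\mathrm{Probe}_{k-1}(x',\sigma)$. Let $\hat z^1=0$.
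>
> 1. Let $L$ be the least integer with $2^{-L}\le\eta/2$.
> 2. For each $\sigma=2^{-1},\dots,2^{-L}$, draw $\lceil D\sigma^2/\eta^2\rceil$ states $s'\sim P(\cdot|x)$ and average the functions
> $$b\mapsto\max_a\langle b,\hat z^{\sigma}(s',a)\rangle-\max_a\langle b,\hat z^{2\sigma}(s',a)\rangle .$$
> 3. Return the sum $\hat F(x,\cdot)$ of these averages.

The factor $D$ is the same throughout the recursion.

### 4.2 Accuracy and Sample Size

**Theorem 2 (Accuracy of Algorithm 1).** *Let $\eta,\delta\in(0,1/2]$, $\ell=k\log(A/(\eta\delta))$ and $D=C\ell^4$. Algorithm 1 makes at most $(A\ell^{C})^k/\eta^2$ queries. Its output is continuous in $b$. With probability at least $1-\delta$, it is within $\eta$ of $F_k(x,b)$ for all $\|b\|_1\le1$.*

## 5 Sample-Optimal Planning

### 5.1 Growing the Features and the Representative Set

The planner keeps a small set $\mathcal K$ of pairs, a space $U_k$, and a function $w_0\in U_k$ whose Bellman residual has size at most $\theta$. Let $\|u\|$ be the Euclidean norm of $u$ restricted to $\mathcal K$, and let $\mathcal X_0=\{s_0\}\times\mathcal A$. The parameters are
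$$\Lambda=K\log\frac{AH^2}{\epsilon},\quad J=\Big\lceil\log_2\frac{8H}\epsilon\Big\rceil,\quad B=\lceil C\Lambda^3\rceil,\quad \Gamma=100KJH\sqrt B,$$
$$\eta=2^{-J}100^{-K}\Gamma^{1-K},\qquad \eta_0=\eta/\sqrt B .$$
Every probe uses failure probability $\delta=\exp(-\Lambda^{C})$, with this last constant chosen after the others.

**Fitting.** Calling $\mathrm{Probe}_k(x,\eta_0)$ at each $x\in\mathcal K$ gives vectors $\hat u,\widehat{Tw}\in\mathbb R^{\mathcal K}$ for all $u,w\in U_k$, by (1). Let $G(w)\in U_k$ minimize $\|\hat u-\widehat{Tw}\|$ over $u$.

**A step of bounded length.** Put $R=2H\sqrt B\,\theta$. The planner finds $w\in U_k$ with
$$w-w_0=\omega\,(G(w)-w_0),\qquad \omega=\min\Big\{1,\ \frac{R}{\|\widehat{G(w)}-\hat w_0\|}\Big\}, \tag{2}$$
and forms
$$y=\omega\,Tw+(1-\omega)w_0-w. \tag{3}$$
The estimate $\hat y$ equals $\omega(\widehat{Tw}-\widehat{G(w)})$, so it is orthogonal to every $\hat u$. If $\hat y$ is small, the step halves the residual. If it is large, $y$ supplies a new feature.

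**Searching for unrepresented pairs.** The function $y$ may be much larger away from $\mathcal K$. Put $Y=\Gamma^{k-1}$, $\xi=\eta Y$ and $\tau=\|\hat y\|+2\xi$. The search ranges over the starting pairs and lengths
$$x\in\mathcal K,\ \ 0\le j\le K-k,\qquad\text{and}\qquad x\in\mathcal X_0,\ \ 0\le j<K-k. \tag{4}$$
It also ranges over the scales $\sigma\in\{1,\frac12,\frac14,\dots\}$ with $\sigma>\eta_0/4$. Let $L_0$ be the number of scales.

For each $(x,j,\sigma)$, it runs $\lceil2L_0A^j(\sigma/\eta_0)\log(1/\delta)\rceil$ walks of $j$ steps from $x$, with uniformly random actions. At each final pair $x'$ it estimates $y(x')$ using $\mathrm{Probe}_k(x',\sigma/2)$. It *reports* $x'$ if the estimate exceeds $\tau+\sigma Y/2$ in absolute value.

> **Algorithm 2: Planning with Lookahead Features**
>
> 1. Let $\mathcal K$ consist of one pair from $\mathcal X_0$.
> 2. Start a pass: set $k\gets1$, $w_0\gets0$, $\theta\gets1$.
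> 3. While $\theta>2^{-J}$, run a round:
>     - Probe $\mathcal K$, solve (2), and form $y$.
>     - Run the search. If it reports a pair, add that one pair to $\mathcal K$ and return to Step 2.
>     - If $\|\hat y\|\le\theta/5$, set $w_0\gets w$ and $\theta\gets\theta/2$. Otherwise set $z_k=F_k(\cdot,b(w))$ and $k\gets k+1$.
> 4. At every state $s$ of the trajectory, query each $r(s,a)$ and estimate each $w_0(s,a)$ by $\mathrm{Probe}_{k-1}((s,a),\eta)$. No probe is needed if $k=1$. Play an action that maximizes the estimate of $r+\gamma w_0$.

If a step is undefined or the budget below would be exceeded, the planner acts arbitrarily.

### 5.2 Sample Complexity Guarantee

**Theorem 3 (Sample Complexity of Algorithm 2).** *For all $K,A\ge2$, $\gamma\ge1/2$ and $\epsilon\in(0,H]$, Algorithm 2 is $\epsilon$-optimal with budget*
$$N=\frac{(\Lambda^{C}AH^2)^K}{\epsilon^2}.$$
*It queries only states that it has already seen.*

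*Proof Sketch.* After $k$ dimensions have been found, $y$ has depth $k$ and weight about $H^{k-1}$. At most $K-k$ dimensions of $W$ remain. Hence the part of $y$ above the threshold $\tau$ obeys an approximate linear recurrence of order $K-k$ under every policy. Walks of length $K-k$ therefore control its whole future, with errors amplified by about $H^{K-k}$.

At every stage the two depths sum to $K$, and the two amplifications multiply to $H^{K-1}$. A residual of order $\epsilon/H$ thus needs probes of accuracy about $\epsilon/H^K$. By Theorem 2, these cost about $A^KH^{2K}/\epsilon^2$. ∎

**Remark 1 (Optimality).** Theorems 1 and 3 match up to logarithms when $A\ge\max\{A_K,H^{K-1}\}$ and $\epsilon\le c_KH$. In particular, none of the three exponents in $A^KH^{2K}\epsilon^{-2}$ can be lowered while the other two are kept.

**Remark 2 (Value of Knowing the Features).** On the instances of Theorem 1, an agent that can evaluate $\phi$ may run the algorithm of Yang and Wang. For $\epsilon<1$ this takes $\widetilde O(AKH^3/\epsilon^2)$ queries, even if every reward it reads is charged. With many actions, hiding $\phi$ therefore costs a factor of at least $A^{K-1}H^{2K-3}$, up to logarithms.

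## 6 Related Literature

With known features, the anchor result of Yang and Wang (2019) was extended to plug-in methods by Cui and Yang (2020) and by Wang, Yan and Fan (2021). Kitamura et al. (2023) obtain $\widetilde O(K^2H^3/\epsilon^2)$ for small $\epsilon$ without anchors. Representation learning in low-rank MDPs assumes a given class that contains the features, and pays for its size (Agarwal et al., 2020; Mhammedi et al., 2023).

Without structure, the cost of sparse sampling is exponential in the horizon, and this is unavoidable (Kearns, Mansour and Ng, 2002). Beck et al. (2025) obtain a cost polynomial in $1/\epsilon$ for a fixed discount factor.

The closest work is by Dann et al. (2021), who also assume low rank and no knowledge of the features. They compete with a given policy class $\Pi$ using $\widetilde O(A^{3K}H^{4K}\log|\Pi|/\epsilon^2)$ episodes of length $H$. Their lower bound has order $(H/(41d))^{d/2}/(H\epsilon^2)$ at rank $\Theta(d)$. They have no simulator and we have no policy class, so neither result implies the other. Two of their ideas are used here. Lemma 8 refines their extrapolation by the Cayley–Hamilton theorem, and our hard instance starts from their idea of a slowly advancing combination lock.

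Other ingredients also have precedents.

- Building features from Bellman residuals is known in policy evaluation (Parr et al., 2007; Petrik, 2007).
- Algorithm 1 is multilevel Monte Carlo (Giles, 2008). See Syed and Wang (2023) for nested expectations.
- Restarting whenever a representative set grows follows Yin et al. (2022).
- Splitting a fixed depth between reaching a state and identifying it comes from automata testing (Chow, 1978).
- Measuring statistical distance per expected query follows Ben-David and Blais (2020).

## 7 Remarks

For many actions, the cost of planning with $K$ hidden features is now determined up to logarithms. For a fixed number $A\ge A_K$ of actions, we show only that the horizon exponent lies between $K+1$ and $2K$. We have not optimized the dependence of the constants on $K$. We also count only queries, and not the work of solving (2), which is a fixed-point problem in at most $K$ variables.

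## A Proof of Proposition 1

Suppose $w^*\notin U_k$, and let $w$ be a nearest point of $U_k$ to $w^*$ in $\|\cdot\|_\infty$. By contraction, $Tw$ is strictly nearer, so $Tw\notin U_k$. By (1), appending $z_k=F_k(\cdot,b(w))$ raises the dimension. Since $\dim U_1=1$ and $\dim W\le K$, this can happen at most $K-1$ times. ∎

## B Proof of Theorem 1

### B.1 The Instance

Put
$$p=\frac1H,\quad g=(8K)^{1-K},\quad q=\frac g{2K},\quad \alpha=\frac{256K\epsilon}{g^2H},\quad m=\big\lfloor\min\{H,A^{1/(K-1)}\}\big\rfloor .$$
Choose $c_K$ and $A_K$ so that $\alpha\le1/2$ and $m\ge2$. Label each action $a$ by a word $(a_1,\dots,a_{K-1})\in[m]^{K-1}$, using every word at least once.

A state has a *type* $k\in\{0,\dots,K-1\}$ and a *template*. A random template has the following independent parts:

- a kind $j$, uniform on $[K]$;
- a marked action $a^*$, uniform on $\mathcal A$, and a fair bit $c$;
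- gates $1,\dots,K-1$, each *open* with probability $1-q$ and otherwise *closed* with a uniform key in $[m]$.

Action $a$ *passes* gate $i$ if the gate is open or its key is $a_i$. The *level* of $a$ is the largest $l\le k$ such that $a$ passes gates $1,\dots,l$. The action is *favored* if $a=a^*$ and $l\ge\min\{j,K-1\}$.

The reward is $c$ if $j=1$ and $a$ is favored, and is $0$ otherwise. With unit vectors $e_0,\dots,e_{K-1}$, the feature is $e_l$ if $j=1$. For $j\ge2$ it is
$$(1-\lambda)e_l+\lambda e_{\min\{l,j-2\}},\qquad
\lambda=\begin{cases}p&a\text{ not favored},\\ p/2&a\text{ favored},\ j<K,\\ (1-\alpha)p&a\text{ favored},\ j=K.\end{cases}$$

The state space has $n_0$ copies of each pair of type and template. The distribution $\psi_k$ picks type $k$, a random template and a uniform copy. All features are probability vectors and every $e_k$ occurs, so there are $K$ anchors. We name the states by a uniformly random permutation and draw $s_0\sim\psi_{K-1}$.

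### B.2 The Value Gap

**Lemma 1.** *Let $w_k=\psi_k^\top v^*$. Then $w_{K-1}-w_{K-2}\ge gH$.*

*Proof.* Let $\bar w_k\in[0,H]$ be the corresponding value when all gates are always open and $a^*$ is always played. Then $\bar w_0=0$, and for $k\ge1$,
$$p\,\bar w_k=\frac1{2K}-\frac\gamma K\sum_{j=2}^{k+1}\lambda_{jk}(\bar w_k-\bar w_{j-2}).$$
Here $\lambda_{jk}=p/2$ for $j\le k$. Also $\lambda_{k+1,k}=p$ for $k<K-1$, and $\lambda_{K,K-1}=(1-\alpha)p$.

Let $d_k=\bar w_k-\bar w_{k-1}$. The first equation gives $d_1\ge H/(4K)$. Subtracting consecutive equations gives, for $k\ge2$,
$$\Big[p+\frac\gamma K\Big(\frac{(k-1)p}2+\lambda_{k+1,k}\Big)\Big]d_k=\frac{\gamma p}{2K}\,d_{k-1}.$$
The bracket is at most $2p$, so $d_k\ge d_{k-1}/(8K)$. Thus $\bar w$ is increasing and $d_{K-1}\ge2gH$.

Apply one Bellman update of the actual MDP to $\bar w$. Since $\bar w$ is increasing, no action does better than $a^*$ would with open gates. So the update is at most $\bar w$. Some gate is closed with probability at most $Kq$, and an action passing every gate then loses at most $1+pH=2$. So the update is at least $\bar w-g$. By monotonicity and contraction, $\bar w-gH\le w\le\bar w$. ∎

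### B.3 Information per Query

We first work in the *tree model*, where every sampled state is new. A state is then a random oracle. Given its type and template, each action has a reward and an independent sequence of child states. A query returns the reward and opens access to the next child. We write $\psi_k$ also for the law of this oracle.

A *tester* is a randomized adaptive procedure with a bounded number of queries. Its transcript includes its random seed. Let $\mathcal R_n(\mu,\nu)$ be the least $\rho$ such that every tester with at most $n$ queries satisfies
$$\mathrm{KL}(\text{transcript under }\mu\,\|\,\text{transcript under }\nu)\le\rho\,\mathbb E_\mu[\#],$$
where $\#$ is the number of queries made. Let $\mathcal R=\sup_n\mathcal R_n$. It suffices to check deterministic testers. Write $h^2(P,Q)=\sum(\sqrt P-\sqrt Q)^2$, and recall that $h^2\le\mathrm{KL}$.

**Lemma 2.**

1. *Suppose an oracle has independent components, with laws $\mu_i$ under $\mu$ and $\nu_i$ under $\nu$, and component $i$ receives $\#_i\le n_i$ queries. Then the divergence is at most $\sum_i\mathcal R_{n_i}(\mu_i,\nu_i)\,\mathbb E_\mu[\#_i]$.*
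2. *For mixtures with equal weights, $\mathcal R_n(\sum t_i\mu_i,\sum t_i\nu_i)\le\max_i\mathcal R_n(\mu_i,\nu_i)$.*
3. *If $P,Q$ are the transcript laws under $\mu,\nu$, then $h^2(P,Q)\le20\,\mathcal R(\mu,\nu)\,\mathbb E_\nu[\#]$.*
4. *For distributions $P,Q,S$ with $P\le2Q$, we have $\mathrm{KL}(P\|S)\le C[\mathrm{KL}(P\|Q)+\mathrm{KL}(Q\|S)]$.*

*Proof.* (1) The log-likelihood ratio is a sum over components. The $\mu$-expectation of term $i$ is the divergence of the tester that queries component $i$ and simulates the others from $\mu$.

(2) This is joint convexity of KL.

(3) Stop the tester at the first prefix with $P\ge4Q$. The stopped tester makes at most $4\mathbb E_\nu[\#]$ expected queries under $\mu$. A stopped prefix contributes at least $(P+Q)/5$ to its $h^2$. The extensions of that prefix contribute at most $P+Q$ to the original $h^2$. So the original $h^2$ is at most five times the stopped one.

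(4) KL is the sum of the terms $d(u,v)=u\log(u/v)-u+v$, so we argue pointwise. By homogeneity take $Q=1$ and $P\le2$; the case $Q=0$ is immediate. If $S\in[1/2,2]$, then $d(P,S)\le2(P-S)^2$, while $d(u,v)\ge(u-v)^2/4$ on $[0,2]^2$. For other $S$, we have $d(P,S)\le C(1+S+|\log S|)\le C'd(1,S)$. ∎

For $1\le k\le K-1$, let $\psi_k'$ be $\psi_k$ conditioned on gate $k$ being closed at the root. Let $\psi_k^\lambda=(1-\lambda)\psi_k+\lambda\psi_{k-1}$. Define $\chi_0=1$ and
$$\rho_k=\mathcal R(\psi_{k-1},\psi_k),\qquad \rho_k'=\mathcal R(\psi_{k-1},\psi'_k),\qquad
\chi_k=\sup_{0<t\le1/2}t^{-2}\,\mathcal R\big(\psi_k^p,\psi_k^{(1-t)p}\big).$$

**Lemma 3 (Measuring a Drop).** *$\chi_k\le C_K(p^2\rho_k+p\rho_k')$.*

*Proof.* Let $P,Q,Q'$ be the transcript laws under $\psi_{k-1},\psi_k,\psi_k'$. Then $Q\ge qQ'$. Bounding KL by the chi-square divergence, the divergence in the definition of $\chi_k$ is at most
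$$2t^2p^2\sum\frac{(P-Q)^2}{Q+pP}.$$
Where $P\le4Q/q$, the summand is at most $(9/q)(\sqrt P-\sqrt Q)^2$. Elsewhere $P>Q$ and $P>4Q'$, so the summand is at most $P/p\le4(\sqrt P-\sqrt{Q'})^2/p$. Apply Lemma 2(3) to both parts, and use
$$q\,\mathbb E_{\psi_k'}[\#]\le\mathbb E_{\psi_k}[\#]\le2\,\mathbb E_{\psi_k^p}[\#].\qquad∎$$

**Lemma 4 (Recognizing a Type).** *If $A\ge A_K$, then $\rho_k\le C_K\chi_{k-1}/A$ and $\rho'_k\le C_K\chi_{k-1}/(Am)$.*

*Proof.* Fix a tester with at most $n$ queries. Each child receives at most $n-1$ of them. Put $\rho=\mathcal R_{n-1}(\psi_{k-1},\psi_k)$.

By convexity we may condition on the kind $j$, on all gates except gate $k$, and, when $j\ne k$, on $(a^*,c)$. The oracle of type $k-1$ does not depend on the remaining parts of the template. Let $n_a$ be the expected number of queries at or below action $a$ under this oracle.

Use convexity again to fix gate $k$ and $a^*$ in the oracle of type $k$. Both oracles are now products of rewards and children. They differ only at actions that pass gates $1,\dots,k$. For such an action there are four cases.

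- If $j>k$, the children have law $\psi_{k-1}$ in the first oracle, and a mixture of $\psi_{k-1}$ and $\psi_k$ in the second. The rate is at most $\rho$ by Lemma 2(2).
- If $j<k$, or if $j=k$ and $a\ne a^*$, the rewards agree. The child laws differ only by replacing $\psi_{k-1}$ with $\psi_k$. The rate is again at most $\rho$.
- If $j=k=1$ and $a=a^*$, the children have rate $\rho$. The reward is $0$ in the first oracle and a fair bit in the second, which has rate $\log2\le\chi_0$.
- If $j=k\ge2$ and $a=a^*$, the child laws are $\psi_{k-1}^p$ and $(1-\frac p2)\psi_k+\frac p2\psi_{k-2}$. Apply Lemma 2(4) with intermediate law $\psi_{k-1}^{p/2}$. Since $\psi_{k-1}\le2\psi_{k-1}^p$, the rate is at most $C(\chi_{k-1}+\rho)$.

Apply Lemma 2(1), and then average over gate $k$ and, when $j=k$, over $a^*$. The numbers $n_a$ do not depend on these variables. A given action is marked with probability $1/A$. Independently, it passes gate $k$ with probability $1-q+q/m\le1-q/2$, or with probability $1/m$ if the gate is closed. Hence, with $E=\rho+C(\rho+\chi_{k-1})/A$,
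$$\mathcal R_n(\psi_{k-1},\psi_k)\le(1-q/2)E,\qquad \mathcal R_n(\psi_{k-1},\psi'_k)\le E/m .$$
For $A\ge4C/q$, the first bound is at most $(1-q/4)\rho+C\chi_{k-1}/A$. Induction from $\mathcal R_0=0$ gives $\rho_k\le4C\chi_{k-1}/(qA)$. The second bound then gives the claim for $\rho_k'$. ∎

Since $p\le1/m$, Lemmas 3 and 4 give $\chi_k\le C_K\chi_{k-1}/(AHm)$. Therefore
$$\chi_{K-1}\le C_K(AHm)^{1-K}. \tag{5}$$

### B.4 Completing the Proof

Suppose that a budget $N\le A/(8\alpha^2\chi_{K-1})$ suffices for every $n_0$.

**Passing to the tree model.** Run the planner in the tree model, giving each new state a random unused name. Answer a query at an unseen name with an independent tree whose root is a uniform state. Revealed anchors are also independent trees. The first $t$ steps can be coupled with the finite model, except with probability $O((t(N+1)+K)^2/n_0)$. Taking $t$ and then $n_0$ large gives a planner in the tree model whose loss satisfies
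$$\mathcal L=\mathbb E\sum_t\gamma^t\big(v^*(s_t)-Q^*(s_t,a_t)\big)\le\tfrac32\epsilon .$$

**Time spent at the top type.** Let $X$ be the expected discounted number of visits to type $K-1$. Let $X'$ count, in the same way, those visits at which the chosen action has a lower level. Then $X\ge1+\gamma(1-p)(X-X')$, so $2pX\ge1-X'$.

If $gH\ge8$, then by Lemma 1 each action of lower level loses at least $gH/2-2\ge gH/4$. Since $\mathcal L\le gH/8$, we get $X'\le1/2$ and $X\ge H/4$. If $gH<8$, we use $X\ge1$. In both cases $X\ge gH/8$.

**Missing the marked action.** Condition on the past, on all earlier trees, and on $s_t$ having type $K-1$. With probability at least $1/(2K)$, the new state has kind $K$ and all gates open. Its rewards are then zero. Its children have law $\psi^p_{K-1}$, except under $a^*$, where they have law $\psi_{K-1}^{(1-\alpha)p}$.

Compare this with the oracle in which no action is marked. By Lemma 2(1), the divergence averaged over $a^*$ is at most $\alpha^2\chi_{K-1}N/A\le1/8$. By the inequalities of Pinsker and Jensen, the planner chooses $a^*$ with probability at most $1/A+1/4\le3/4$. Any other action loses $\gamma\alpha p(w_{K-1}-w_{K-2})\ge\alpha g/2$. Therefore
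$$\mathcal L\ge\frac{gH}8\cdot\frac1{2K}\cdot\frac14\cdot\frac{\alpha g}2=2\epsilon,$$
a contradiction.

So $N^*>A/(8\alpha^2\chi_{K-1})$. The theorem follows from (5) and $m^{K-1}\ge2^{1-K}\min\{A,H^{K-1}\}$. ∎

## C Proof of Theorem 2

Every accuracy used in the recursion is at least $4^{-k}\eta$. So every call has at most $\bar L=O(\ell)$ scales.

**Cost.** We show by induction that a call of depth $i$ and accuracy $\eta'$ makes at most $(10\bar LDA)^i/\eta'^2$ queries. At scale $\sigma>\eta'/4$ it draws at most $2D\sigma^2/\eta'^2$ states. Each costs at most $5A(10\bar LDA)^{i-1}/\sigma^2$ queries. Summing over the scales gives the claim.

**Accuracy.** Consider one call, with accuracy $\eta'$. For the analysis, replace each inner estimate $\hat z^\sigma$ by the true vector whenever its error exceeds $\sigma$ in some coordinate. The summands at scale $\sigma$ are then independent, bounded by $3\sigma$, and $4$-Lipschitz in $b$ for the $\ell_1$ norm. Their means telescope to a function within $2^{-L}\le\eta'/2$ of the target.

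Take an $\eta'/(32L)$-net of the $\ell_1$ ball, of size $\exp(O(\ell^2))$. At one net point and one scale, Hoeffding's inequality bounds the probability of a deviation above $\eta'/(4L)$ by $2\exp(-D/(288L^2))$. Leaving the net adds at most $\eta'/(4L)$ per scale. So the modified output has uniform error at most $\eta'$, except with probability $\delta_0=\exp(-\Omega(D/\ell^2))$.

The modified and actual outputs agree unless an inner call fails. By induction, the failure probability is at most $\delta_0$ times the number of calls. There are no more calls than queries, so this is at most $\delta$ when the constant in $D$ is large. Continuity in $b$ is clear from the construction. ∎

## D Proof of Theorem 3

### D.1 Notation and Invariants

For a stationary randomized policy $\pi$, let
$$M_\pi f(x)=\mathbb E_{s'\sim P(\cdot|x),\,a\sim\pi(s')}f(s',a).$$
This function always lies in $W$. For any $w,w'$, the number $V_w(s)-V_{w'}(s)$ lies between the smallest and largest values of $\gamma(w-w')(s,\cdot)$. Hence some $\pi$ satisfies
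$$Tw-Tw'=\gamma M_\pi(w-w'). \tag{6}$$

Within a pass, define the seminorms
$$\|f\|_\beta=\frac1H\sup\Big|\sum_{t\ge0}\zeta^tM_\pi^tf(x)\Big|,$$
where the supremum is over $x\in\mathcal K\cup\mathcal X_0$, all $\pi$, and complex $|\zeta|\le\beta$. Put $\beta_k=\gamma+(K+1-k)/(2KH)$. These decrease from $\beta_1=1-1/(2H)$ to $\beta_{K+1}=\gamma$. We have $\|f\|_{\beta_k}\le2\|f\|_\infty$ and $\|f\|_\gamma\le\|f\|_\infty$.

Until Section D.5, assume that all probes in Step 3 are accurate and that the sampling events in Lemma 6 hold. Let $\mu_1=0$, and let $\mu_k=10\Gamma^{k-2}$ for $k\ge2$. We prove by induction that every round starts with $|\mathcal K|<B$ and with the following invariants, where $\theta=2^{-i}$:

- **(I1)** $\|Tw_0-w_0\|_\gamma\le\theta$.
- **(I2)** $\theta[u]\le\mu_k\|u\|$ and $\|u\|_{\beta_k}\le3^k\|u\|$ for all $u\in U_k$.
- **(I3)** $[w_0]\le3iH\sqrt B\,\mu_k$.

All three hold at the start of a pass. By (I2), the functions $1,z_1,\dots,z_{k-1}$ are linearly independent on $\mathcal K$, so $k\le K$. The choice of $\eta$ gives
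$$\Gamma^{K-k}\xi\le100^{-K}\theta,\qquad \|\hat u-u\|\le\eta[u]\le\|u\|/100\quad(u\in U_k). \tag{7}$$

### D.2 One Step and Its Search

**Lemma 5.** *Equation (2) has a solution. Every solution satisfies $[w-w_0]\le3H\sqrt B\mu_k$, $[y]\le Y$ and $\|\hat y-y\|\le\xi$. Moreover, for $c\in\mathbb R$ and $u\in U_k$,*
$$\max\{|c|\,\|\hat y\|,\ \|u\|\}\le1.1\,\big(\|cy+u\|+|c|\xi\big). \tag{8}$$

Here $y$ is written in terms of $1,z_1,\dots,z_{k-1}$ and $F_k(\cdot,b(w))$.

*Proof.* By (7), the map $u\mapsto\hat u$ is injective. So $G$ is well defined and continuous, and the set $\{w:\|\hat w-\hat w_0\|\le R\}$ is compact and convex. The map $w\mapsto w_0+\omega(G(w)-w_0)$ sends this set continuously into itself. Brouwer's theorem gives a solution.

By (7), $\|w-w_0\|\le3H\sqrt B\theta$, and (I2) gives the bound on $[w-w_0]$. By (1), (3) and (I3),
$$[y]\le1+2[w]+[w_0]\le1+9JH\sqrt B\mu_k\le Y.$$
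Hence $\|\hat y-y\|\le\eta Y=\xi$. Finally, orthogonality gives
$$\max\{|c|\|\hat y\|,\|\hat u\|\}\le\|c\hat y+\hat u\|\le\|cy+u\|+|c|\xi+\|u\|/100 .$$
Together with $\|\hat u\|\ge0.99\|u\|$, this yields (8). ∎

Let $\bar y$ be $y$ clipped to $[-\tau,\tau]$, and let $f=y-\bar y$. We have $|y|\le\tau$ on $\mathcal K$, and $y$ varies by at most $2Y$. So $|f|\le2Y$ everywhere.

**Lemma 6.** *A reported pair satisfies $|y|>\tau$. Outside an event of probability at most $\delta$ for each $(x,j,\sigma)$, if no pair is reported, then $M_\pi^j|f|(x)\le\xi/\sqrt B$ for all $\pi$ and all $(x,j)$ in (4).*

*Proof.* A probe at scale $\sigma$ estimates $y$ within $\sigma Y/2$. This proves the first claim. It also shows that any tested pair with $|f|>\sigma Y$ is reported.

Suppose $M^j_\pi|f|(x)>\xi/\sqrt B=\eta_0Y$. Pointwise,
$$|f|/Y\le\eta_0/2+\sum_\sigma\sigma\,\mathbf 1\{|f|>\sigma Y\}.$$
So for some $\sigma$, the policy $\pi$ reaches $\{|f|>\sigma Y\}$ at step $j$ with probability at least $\eta_0/(2L_0\sigma)$. A uniform walk does so with probability at least $A^{-j}\eta_0/(2L_0\sigma)$. This last condition does not involve $\pi$. Whenever it holds, all the walks miss the set with probability at most $\delta$. ∎

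**Lemma 7.** *The size of $\mathcal K$ never reaches $B$.*

*Proof.* Choose $\dim W$ pairs that maximize the absolute determinant of evaluations on $W$, and let $\varphi=(\varphi_i)$ be the dual basis. By Cramer's rule, $|\varphi_i|\le1$. Each $y\in W$ equals $\varphi^\top v$ with $\|v\|_\infty\le\|y\|_\infty$. Put
$$\Sigma=\frac{\eta^2}{4K}I+\sum_{x\in\mathcal K}\varphi(x)\varphi(x)^\top .$$
A reported pair $x$ has $|y(x)|>\|y\|+\eta Y$, and $\|y\|_\infty\le\|y\|+2Y$. Therefore
$$v^\top\Sigma v\le\eta^2\|y\|_\infty^2/4+\|y\|^2\le2y(x)^2.$$
By Cauchy–Schwarz, $\varphi(x)^\top\Sigma^{-1}\varphi(x)\ge1/2$. Adding $x$ thus multiplies $\det\Sigma$ by at least $3/2$.

Reaching $|\mathcal K|=B$ would force $(3/2)^{B-1}\le(1+4KB/\eta^2)^K$. The logarithm of the right side is $O(\Lambda^2\log(\Lambda B))$. This is impossible when the constant in $B$ is large. ∎

### D.3 From Short Walks to the Whole Future

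**Lemma 8.** *If no pair is reported, then $\|y\|_{\beta_{k+1}}\le2\|\hat y\|+\theta/100$.*

*Proof.* Fix $\pi$, and write $M=M_\pi$ and $n=K-k$.

**A recurrence.** A basis of $U_k$, together with $y,Mf,\dots,M^nf$, gives $K+1$ elements of $W$. So there are real $p_0,\dots,p_n$ with $\sum|p_j|=1$, and $u\in U_k$, such that
$$p_0y+\sum_{j=1}^np_jM^jf+u=0 .$$
Restricting to $\mathcal K$ and using Lemma 6 gives $\|p_0y+u\|+|p_0|\xi\le\xi$. By (8), $\|u\|\le1.1\xi$ and $|p_0|\tau\le3.1\xi$. Now substitute $y=f+\bar y$ and use (I2):
$$e:=\sum_{j=0}^np_jM^jf=-p_0\bar y-u,\qquad \|e\|_{\beta_k}\le(6.2+1.1\cdot3^k)\,\xi .$$

**Generating functions.** Fix $x\in\mathcal K\cup\mathcal X_0$. Let $S_f(\zeta)=\sum_t\zeta^tM^tf(x)$, define $S_e$ in the same way, and let $\tilde p(\zeta)=\sum_jp_j\zeta^{n-j}$. Then
$$\tilde p(\zeta)S_f(\zeta)=\zeta^nS_e(\zeta)+\sum_{j=0}^np_j\zeta^{n-j}\sum_{t<j}\zeta^tM^tf(x).$$
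Only times $t<n$ appear in the last sum, and Lemma 6 covers these for both kinds of $x$. Hence
$$|\tilde pS_f|\le H\|e\|_{\beta_k}+n\xi\qquad\text{on }|\zeta|\le\beta_k. \tag{9}$$

**Dividing by $\tilde p$.** Let $|\zeta_0|\le\beta_{k+1}$ and $d=1/(2KH)$. Factor $\tilde p=c\prod_i(\zeta-\zeta_i)$, with at most $n$ roots. By Jensen's formula, the geometric mean of $|\tilde p|$ on the circle $|\zeta-\zeta_0|=d$ is
$$|c|\prod_i\max\{d,|\zeta_0-\zeta_i|\}\ \ge\ (d/3)^n\,|c|\prod_i(1+|\zeta_i|)\ \ge\ (d/3)^n .$$
The last step uses $\sum|p_j|=1$. The function $\log|S_f|$ is subharmonic, and the circle lies in $|\zeta|\le\beta_k$. So (9) gives
$$|S_f(\zeta_0)|\le(6KH)^n\big(H\|e\|_{\beta_k}+n\xi\big).$$

The resulting bound is uniform in $\pi$, $x$ and $\zeta_0$. Add $\|\bar y\|_{\beta_{k+1}}\le2\tau$ and use $6KH\le\Gamma$ to get
$$\|y\|_{\beta_{k+1}}\le2\|\hat y\|+(11+1.1\cdot3^K+K)\,\Gamma^{n}\xi .$$
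By (7), the last term is at most $\theta/100$. ∎

### D.4 Preservation of the Invariants

Suppose that no pair is reported.

**Case $\|\hat y\|\le\theta/5$.** Lemma 8 gives $\|y\|_\gamma\le\theta/2$. By (3) and (6), some $\pi$ satisfies
$$(I-\omega\gamma M_\pi)(w-w_0)=\omega(Tw_0-w_0)-y .$$
Take $\zeta=\omega\gamma$ in the seminorm and use (I1). This gives $|w-w_0|\le1.5H\theta$ at each pair of $\mathcal K$. Hence $\|\hat w-\hat w_0\|<R$, and (2) forces $\omega=1$.

So $y=Tw-w$, and (I1) holds with $\theta/2$. Lemma 5 gives (I3). Decreasing $\theta$ preserves (I2).

**Case $\|\hat y\|>\theta/5$.** The coefficient of $z_k$ in $y$ is nonzero, so every element of $U_{k+1}$ has the form $cy+u$. By (7), $\xi\le\|\hat y\|/2000$. Then (8) gives
$$\max\{|c|\|\hat y\|,\|u\|\}\le1.2\,\|cy+u\| .$$
By Lemmas 5 and 8,
$$\theta[cy+u]\le(6\Gamma^{k-1}+1.2\mu_k)\|cy+u\|\le\mu_{k+1}\|cy+u\|,$$
$$\|cy+u\|_{\beta_{k+1}}\le1.2\,(2.05+3^k)\|cy+u\|\le3^{k+1}\|cy+u\| .$$
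This is (I2) for $k+1$. In particular, this case cannot occur when $k=K$. Invariants (I1) and (I3) persist because $w_0$ is unchanged and $\mu_{k+1}\ge\mu_k$.

The induction is complete. There are fewer than $B$ passes, each with at most $J+K$ rounds. The final $w_0$ satisfies $\|Tw_0-w_0\|_\gamma\le2^{-J}$ and $[w_0]\le\Gamma^{K-1}$.

### D.5 Completing the Proof

**Sample size.** We have $\log(1/\eta_0)\le\Lambda^C$. By Theorem 2, the walks and probes for one triple $(x,j,\sigma)$ cost at most
$$\Lambda^C A^j\,\frac{\sigma}{\eta_0}\cdot\frac{(A\Lambda^C)^k}{\sigma^2}\le\frac{\Lambda^{C'K}A^{j+k}}{\eta_0^2}.$$
There are fewer than $B$ starting pairs with $j+k\le K$, and $A$ starting pairs with $j+k\le K-1$. So a search costs at most $(A\Lambda^C)^K/\eta_0^2$. The probes on $\mathcal K$, and each execution of Step 4, obey the same bound. There are at most $\Lambda^C$ rounds, and $1/\eta_0\le\Lambda^{CK}H^K/\epsilon$. This gives the stated budget.

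**Failure probability.** Each probe and each batch of walks uses fresh samples. Before the first failure, Step 3 involves at most $A^K\Lambda^C\log(1/\delta)/\eta_0$ of them. By the choice of $\delta$, all succeed with probability at least $1-\epsilon/(2H)$.

**Value.** Condition on this event. Step 4 is then a stationary randomized policy $\hat\pi$. Put $Q_0=r+\gamma w_0$. Since $\delta\le\eta/A$, at every state $s$ we have
$$V_{w_0}(s)-\mathbb E_{a\sim\hat\pi(s)}Q_0(s,a)\le2\eta[w_0]+A\delta(1+2[w_0])\le2^{-J}.$$
For any stationary $\pi$,
$$Q^\pi-Q_0=\gamma(I-\gamma M_\pi)^{-1}(M_\pi Q_0-w_0).$$
We have $M_{\pi^*}Q_0\le Tw_0$ and $M_{\hat\pi}Q_0\ge Tw_0-2^{-J}$. Evaluating on $\mathcal X_0$ and using $\|Tw_0-w_0\|_\gamma\le2^{-J}$ gives
$$v^*(s_0)\le V_{w_0}(s_0)+H2^{-J},\qquad v^{\hat\pi}(s_0)\ge V_{w_0}(s_0)-2H2^{-J}.$$
The loss on this event is at most $3H2^{-J}\le3\epsilon/8$. The failure event adds at most $\epsilon/2$. ∎
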